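# A Weight-Independent Stabilizing Horizon, Optimal in Order, for Predictive Control of Time-Varying PFDL Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—The stability of partial form dynamic linearization (PFDL) model-free adaptive predictive control (MFAPC) is usually sought by enlarging the weight λ on the input increments. This paper asks whether one finite prediction horizon can make every weight stabilizing. We consider unconstrained setpoint regulation of a PFDL model of order *L*. Its pseudo-gradient is known over the horizon and may vary arbitrarily fast, provided that its norm is at most *b* and the steady-state gain of each input move is at least δ in magnitude. We prove that the law minimizing the MFAPC index is exponentially stabilizing for every λ > 0 and every control horizon, once the prediction horizon exceeds the control horizon by 5*L*²*b*/δ. For *b*/δ ≥ 3 this order is optimal in both *L* and *b*/δ, as is shown with control horizon one. The same horizon gives global adaptive regulation of an unknown, possibly non-minimum phase, finite impulse response plant with known gain sign and a sufficiently small Lipschitz nonlinearity.**

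## I. INTRODUCTION

Dynamic matrix control [1] and generalized predictive control [2] minimize the squared tracking errors over $N$ steps plus $\lambda$ times the squared input increments over $N_u$ steps. The resulting loop need not be stable. For time-invariant plants, sufficient conditions are known in limiting cases, for short control horizons, and in terms of step response data [2]-[5]. Stability for general weights was later obtained by changing the optimization problem, through terminal constraints [6] or an infinite prediction horizon [7].

Model-free adaptive control (MFAC) [8] describes the plant by an incremental model with a time-varying pseudo-gradient (PG) vector. Zhang [9] applied the finite-horizon index to the PFDL model and obtained PFDL-MFAPC. The stability theorem stated there, for the law with the exact PG, requires $\lambda>\lambda_{\min}$ and places no condition on the horizons. Later work examines the closed-loop poles with the PG frozen [10]. Neither tells us what the horizon contributes to stability, although the horizon is what separates MFAPC from MFAC.

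We therefore ask the following question. *Is there a length of the tail $N-N_u$, determined by bounds on the PG alone, for which $\lambda_{\min}=0$? If so, how long must it be?*

The general theory of predictive control without terminal constraints does not settle this. The horizon bounds of [11]-[13] increase with the ratio of the optimal cost to the stage cost. Here that ratio is unbounded as $\lambda\to\infty$, because an offset persists until the controller pays to remove it. The finite-tail results [14], [15] need a tail policy that drives the stage cost to zero, and holding the input constant does not do so. The recent adaptive scheme [16] does hold the input constant in the tail, and it handles constraints and noise, but it uses a different cost built around an artificial setpoint. To our knowledge, no finite tail was known to work for all weights and all control horizons at once, even for a general constant PG.

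Let $\kappa=b/\delta$, where $b$ bounds the norm of the PG and $\delta$ is a lower bound on the magnitude of its steady-state gain. For a constant setpoint and no constraints, we obtain three results.

1) With the exact PG, the condition $N-N_u\ge5(L-1)^2\kappa+L-2$ makes the minimizing law exponentially stabilizing for all $\lambda>0$ and $N_u\ge1$. No minimum phase, fixed sign or slow variation assumption is used.

2) The order $L^2\kappa$ is optimal. For $\kappa\ge3$ and $N_u=1$, every $N\le L^2\kappa/1000$ fails for some PG in the class and some weight.

3) The same tail gives global convergence with an estimated PG, for finite impulse response plants with known gain sign and a small nonlinearity.

Section II describes the model. Section III states the control law and the stability results, and Section IV gives two exactly solvable examples. Section V concludes. The proofs are in the Appendices.

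## II. DYNAMIC LINEARIZATION MODEL AND PREDICTIVE MODEL

### A. System Model

Consider the PFDL model of order $L\ge2$,

$$\Delta y(k+1)=\boldsymbol\phi_L^T(k)\Delta\boldsymbol U_L(k),\tag{1}$$

where $\boldsymbol\phi_L(k)=[\phi_1(k),\dots,\phi_L(k)]^T$, $\boldsymbol U_L(k)=[u(k),\dots,u(k-L+1)]^T$, and $\Delta$ is the backward difference. The setpoint $y^*$ is constant, and $e(k)=y^*-y(k)$. Vector norms are Euclidean.

A unit move $\Delta u(j)=1$ changes $y(t)$ by

$$s_j(t)=\sum_{i=1}^{\min(L,\,t-j)}\phi_i(j+i-1).\tag{2}$$

This is zero for $t\le j$. For $t\ge j+L$ it equals the *steady-state gain* of the move,

$$a_j=\phi_1(j)+\phi_2(j+1)+\dots+\phi_L(j+L-1).$$

*Assumption 1:* $\|\boldsymbol\phi_L(k)\|\le b$ for all $k$.

*Assumption 2:* $|a_j|\ge\delta>0$ for all $j$.

A PG sequence satisfying both assumptions is called *admissible*. We write $\kappa=b/\delta$. Since $|a_j|\le Lb$, we have $\kappa\ge1/L$.

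*Remark 1:* Assumption 1 is the standard PG bound [8], [9]. Assumption 2 cannot be dropped. For the plant $y(k+1)=u(k)-u(k-1)$, no bounded input makes the output converge to a nonzero setpoint.

### B. Predictive System Model

Let $\boldsymbol Y_N(k+1)=[y(k+1),\dots,y(k+N)]^T$, $\Delta\boldsymbol U_{N_u}(k)=[\Delta u(k),\dots,\Delta u(k+N_u-1)]^T$ and $\boldsymbol E=[1,\dots,1]^T$. If all later moves are zero, then

$$\boldsymbol Y_N(k+1)=\boldsymbol Ey(k)+\tilde{\boldsymbol\Psi}(k)\Delta\boldsymbol U_{N_u}(k)+\bar{\boldsymbol\Psi}(k)\Delta\boldsymbol U_L(k-1).\tag{3}$$

The $(n,i)$ entry of $\tilde{\boldsymbol\Psi}(k)$ is $s_{k+i-1}(k+n)$, and that of $\bar{\boldsymbol\Psi}(k)$ is $s_{k-i}(k+n)-s_{k-i}(k)$. The last column of $\bar{\boldsymbol\Psi}(k)$ vanishes, so the predicted errors depend on the past only through the state

$$\boldsymbol X(k)=[e(k),\Delta u(k-1),\dots,\Delta u(k-L+1)]^T.$$

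## III. PREDICTIVE CONTROL DESIGN AND STABILITY ANALYSIS

### A. Design of the Control Law

The MFAPC index is

$$J=\|\boldsymbol Ey^*-\boldsymbol Y_N(k+1)\|^2+\lambda\|\Delta\boldsymbol U_{N_u}(k)\|^2,\qquad\lambda>0.\tag{4}$$

At each time $k$ the controller applies the first entry of the minimizer

$$\Delta\boldsymbol U_{N_u}(k)=\big[\tilde{\boldsymbol\Psi}^T(k)\tilde{\boldsymbol\Psi}(k)+\lambda\boldsymbol I\big]^{-1}\tilde{\boldsymbol\Psi}^T(k)\big[\boldsymbol Ee(k)-\bar{\boldsymbol\Psi}(k)\Delta\boldsymbol U_L(k-1)\big].\tag{5}$$

*Remark 2:* In [9], $e(k)$ and the past moves in (5) are multiplied by adjustable factors $\rho_i$. We take $\rho_i=1$, and Corollary 1 covers nearby values. Like the stability theorem of [9], Theorems 1 and 2 below treat the PG as a given sequence that is available over the horizon. This is an idealization for a nonlinear plant, whose PG depends on the inputs.

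For the adaptive version, let

$$\Omega=\Big\{\boldsymbol\theta\in\mathbb R^L:\ \|\boldsymbol\theta\|\le b,\ \sum_i\theta_i\ge\delta\Big\},$$

and let $\Pi_\Omega$ be the Euclidean projection onto this compact convex set. We use the projection algorithm [17], with $\Pi_\Omega$ in place of the usual reset:

$$\begin{aligned}
r(k)&=\Delta y(k+1)-\hat{\boldsymbol\phi}_L^T(k)\Delta\boldsymbol U_L(k),\\
\hat{\boldsymbol\phi}_L(k+1)&=\Pi_\Omega\Big[\hat{\boldsymbol\phi}_L(k)+\frac{\eta\,r(k)\,\Delta\boldsymbol U_L(k)}{\mu+\|\Delta\boldsymbol U_L(k)\|^2}\Big].
\end{aligned}\tag{6}$$

Here $0<\eta<2$, $\mu>0$ and $\hat{\boldsymbol\phi}_L(0)\in\Omega$. The *adaptive law* is (5) with every PG in the horizon replaced by $\hat{\boldsymbol\phi}_L(k)$.

### B. Stability Analysis

The analysis compares the controller with an auxiliary optimizer that starts from the same state but ignores the tail. The difference between their optimal costs serves as a storage function. Comparing optimal costs across horizons is classical [18]. Here the subtraction cancels, to leading order, the cost of the sample that enters the horizon at each step. That cost is the obstacle to a bound uniform in $\lambda$.

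Fix an admissible PG and a trajectory of (1), (5) starting at time $0$. Put

$$\ell=L-1,\qquad B=\ell^2b,\qquad j_k=k+N_u-1,\qquad m=N-N_u-L+2.$$

In the three lemmas below we assume $m\ge\ell$.

A *plan* is a finitely supported sequence $x=(x(0),x(1),\dots)$ of moves. Let $e^x(t)$ be the error that it produces in (1) from $\boldsymbol X(0)$, and define

$$V_T(x)=\sum_{t=1}^Te^x(t)^2+\lambda\|x\|^2.$$

Let $\mathcal P_k$ be the affine space of plans with $x(j)=\Delta u(j)$ for $0\le j<k$ and $x(j)=0$ for $j>j_k$. We use two minimizers over $\mathcal P_k$.

- The plan $x_k$ minimizes $V_{k+N}$. Its cost is $F_k$ and its error is $e_k(\cdot)$. This is the plan computed by (5).
- The plan $\tilde x_k$ minimizes $V_{k+N_u}$. Its cost is $\tilde F_k$ and its error is $\tilde e_k(\cdot)$. It is never applied.

Clearly $F_k\ge\tilde F_k\ge0$. The error $e_k(t)$ is constant for $t\ge j_k+L$, a range that includes the last $m$ samples of the horizon. Denote this constant by $z_k$, and put $\tilde z_k=\tilde e_k(k+N_u)$. For $k\ge1$, measure the revisions of the two plans by $q_k,\tilde q_k\ge0$, where

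$$q_k^2=\sum_{t=1}^{k+N}\big(e_k(t)-e_{k-1}(t)\big)^2+\lambda\|x_k-x_{k-1}\|^2,\qquad\tilde q_k^2=\lambda\|\tilde x_k-\tilde x_{k-1}\|^2.$$

*Lemma 1:* For $k\ge1$,

$$F_k-F_{k-1}=z_{k-1}^2-q_k^2,\qquad\tilde F_k-\tilde F_{k-1}\ge\tilde z_k^2+\tilde q_k^2.\tag{7}$$

*Lemma 2:* Let $p_k=\big(\sum_{n=1}^{\ell}s_{j_k}(j_k+n)^2\big)^{1/2}$. Any $\ell$ consecutive values of $p_k^2$ have sum at most $\ell^3b^2$. For $k\ge\ell$,

$$m\delta|z_k|\le\sqrt\lambda\,q_k+B|z_{k-\ell}|+p_k\sum_{i=0}^{\ell-1}q_{k-i}.\tag{8}$$

*Lemma 3:* For $k\ge\ell$,

$$|z_k|\le|\tilde z_k|+\frac{\ell b}{\sqrt\lambda}\sum_{i=0}^{\ell-1}(q_{k-i}+\tilde q_{k-i}).\tag{9}$$

These estimates give the main result.

*Theorem 1:* Let $N_u\ge1$ and

$$N-N_u\ge5(L-1)^2\kappa+L-2.\tag{10}$$

For every $\lambda>0$ there are $C>0$ and $0<d<1$, depending only on $L,b,\delta,\lambda,N,N_u$, such that for every admissible PG the closed loop (1), (5) satisfies

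$$\|\boldsymbol X(k)\|\le Cd^{\,k-k_0}\|\boldsymbol X(k_0)\|,\qquad k\ge k_0.$$

In particular, the tracking error tends to zero, and the input is bounded and converges.

*Corollary 1:* Under (10), for every $\lambda>0$ there is an $\varepsilon>0$ with the following property. The conclusion of Theorem 1 still holds, with different constants, if the controller uses PG forecasts with errors of norm at most $\varepsilon$, possibly revised at every step, and factors with $|\rho_i-1|\le\varepsilon$.

*Proof:* Lemmas 1-3, Theorem 1 and Corollary 1 are proved in Appendix A.

*Theorem 2:* Let $\kappa\ge3$, $N_u=1$ and $N\le L^2\kappa/1000$. There are an admissible PG, a weight $\lambda>0$ and an initial state for which the tracking error of (1), (5) does not tend to zero.

If moreover $N\ge L\ge10^4$, the PG can be chosen with period two, $\phi_1(k)>0$ and $a_k>0$, so that the error grows exponentially for $\lambda=(L-2)^2b^2/160$.

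*Proof:* See Appendix B.

Let $T^*(L,\kappa)$ be the least integer $T\ge0$ such that $N-N_u\ge T$ guarantees $e(k)\to0$ for all control horizons, weights, admissible PGs and initial states. Theorems 1 and 2 together answer the question of Section I.

*Corollary 2:* For $L\ge2$ and $\kappa\ge3$,

$$\big\lfloor L^2\kappa/1000\big\rfloor\le T^*(L,\kappa)\le5L^2\kappa.$$

The last theorem does not require knowledge of the PG.

*Theorem 3:* Let (10) hold and let $\lambda>0$. There is an $\varepsilon_0>0$, depending only on $L,b,\delta,\lambda,N,N_u,\eta,\mu$, with the following property. Consider any plant

$$y(k+1)=\boldsymbol\theta^T\boldsymbol U_L(k)+f(\boldsymbol U_L(k)),\tag{11}$$

where $\boldsymbol\theta\in\Omega$ and $f$ are unknown, and $f$ has Lipschitz constant at most $\varepsilon_0$. For every initial condition and setpoint, the adaptive law gives $e(k)\to0$, and $u(k)$ is bounded and converges.

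*Proof:* See Appendix C.

*Remark 3:* Only the horizon condition is claimed to be independent of $\lambda$. The rate $d$ and the margins $\varepsilon,\varepsilon_0$ depend on the tuning.

*Remark 4:* A constant nonzero PG with nonnegative entries is admissible with $b=\delta=\sum_i\phi_i$. Thus $N-N_u\ge5L^2$ stabilizes nominal dynamic matrix control, for all $\lambda>0$ and $N_u\ge1$, for every plant whose nonzero step response is monotone and settles within $L$ steps.

*Remark 5:* Theorem 1 also holds for multivariable models. In Assumption 1, use the Frobenius norm of the block row of PG matrices. In Assumption 2, require $\|a_j^Tz\|\ge\delta\|z\|$ for all $z$. Appendix A then applies with norms in place of absolute values.

## IV. EXAMPLES

*Example 1:* Take the non-minimum phase plant $y(k+1)=u(k)-2u(k-1)$ and $N_u=1$. Put $\chi(k)=e(k)+2\Delta u(k-1)$. Then (1) and (5) give

$$\Delta u(k)=\frac{2-N}{\lambda+N}\chi(k),\qquad\chi(k+1)=\frac{\lambda+2}{\lambda+N}\chi(k).$$

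For $N=1$, which is MFAC, the loop is unstable for every weight. For $N\ge3$ it is stable for every weight. Here $\kappa=\sqrt5$, and Theorem 1 shows that $N-N_u\ge12$ works for every control horizon as well.

*Example 2:* Let $N_u=1$, $\kappa\ge3$ and $L\le N\le L^{3/2}\kappa/5$. Put $N'=N-(L-1)/2$ and take the constant PG

$$\phi_i=\frac\delta L+\frac{12\delta N'}{L(L^2-1)}\Big(i-\frac{L+1}2\Big).$$

It is admissible, because $\sum_i\phi_i=\delta$ and

$$\|\boldsymbol\phi_L\|^2=\delta^2\Big(\frac1L+\frac{12N'^2}{L(L^2-1)}\Big)\le\delta^2\Big(\frac12+\frac{16}{25}\kappa^2\Big)\le b^2.$$

However, $\tilde{\boldsymbol\Psi}^T\boldsymbol E=\sum_i(N+1-i)\phi_i=0$. Hence $\boldsymbol X=[1,0,\dots,0]^T$ is an equilibrium for every $\lambda$ and all factors $\rho_i$.

Linear growth of the horizon in $\kappa$ is therefore necessary even without time variation. The example also shows that the stability theorem of [9] needs an additional hypothesis, since the quantity bounded away from zero in its inequality (28) vanishes here.

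## V. CONCLUSION

For PFDL models with a known, bounded PG and steady-state gains bounded away from zero, a tail of order $L^2b/\delta$ removes every stability restriction on the positive weight and on the control horizon. For $b/\delta\ge3$, no smaller order does so. The same tail serves the adaptive law for nearly linear finite impulse response plants with known gain sign.

The numerical constants have not been optimized. For constant PGs, our bounds place the required tail between the orders $L^{3/2}\kappa$ and $L^2\kappa$, and we have not determined its exact dependence on $L$.

## APPENDIX A: PROOF OF THEOREM 1

We use the Pythagorean identity of least squares. If $x$ minimizes $V_T$ over an affine space containing $x'$, then

$$V_T(x')=V_T(x)+\sum_{t=1}^T\big(e^{x'}(t)-e^x(t)\big)^2+\lambda\|x'-x\|^2.\tag{12}$$

*Proof of Lemma 1:* Since $\Delta u(k-1)=x_{k-1}(k-1)$, we have $x_{k-1}\in\mathcal P_k$. By (12),

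$$F_{k-1}+z_{k-1}^2=V_{k+N}(x_{k-1})=F_k+q_k^2.$$

For the second relation, let $x'$ be $\tilde x_k$ with its entry at $j_k$ set to zero. Then $x'\in\mathcal P_{k-1}$, and $e^{x'}(t)=\tilde e_k(t)$ for $t\le j_k$. Hence

$$\tilde F_k=V_{j_k}(x')+\lambda\tilde x_k(j_k)^2+\tilde z_k^2.$$

The plan $\tilde x_{k-1}$ minimizes $V_{j_k}$ over $\mathcal P_{k-1}$, so (12) gives $V_{j_k}(x')\ge\tilde F_{k-1}+\lambda\|x'-\tilde x_{k-1}\|^2$. Finally,

$$\|x'-\tilde x_{k-1}\|^2+\tilde x_k(j_k)^2=\|\tilde x_k-\tilde x_{k-1}\|^2.\qquad∎$$

*Proof of Lemma 2:* By (2), $s_j(j+n)^2\le n\sum_{i=1}^n\phi_i(j+i-1)^2$ for $n\le\ell$. As $j$ runs over $\ell$ consecutive values, the coefficients on the right are distinct entries of $\ell+n-1$ PG vectors. The sum of $\ell$ consecutive values of $p_k^2$ is therefore at most

$$b^2\sum_{n=1}^{\ell}n(\ell+n-1)=b^2\Big(\ell^3-\frac{\ell(\ell-1)(\ell-2)}6\Big)\le\ell^3b^2.$$

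In particular, $p_k\sqrt\ell\le B$.

Write $j=j_k$ and $I=\{j+1,\dots,j+\ell\}$. Optimality of the last move of $x_k$ gives

$$\lambda x_k(j)=ma_jz_k+\sum_{t\in I}s_j(t)e_k(t).\tag{13}$$

Since $x_{k-1}(j)=0$, the left side is at most $\sqrt\lambda\,q_k$ in magnitude.

The plan $x_{k-\ell}$ has no move after time $j-\ell$, so $e_{k-\ell}=z_{k-\ell}$ on $I$. Also $j+\ell=k+N-m\le k-i+N$ for $0\le i<\ell$. Thus $I$ lies in the range of summation that defines each $q_{k-i}$. The triangle inequality gives

$$\Big(\sum_{t\in I}e_k(t)^2\Big)^{1/2}\le\sqrt\ell\,|z_{k-\ell}|+\sum_{i=0}^{\ell-1}q_{k-i}.$$

Applying the Cauchy-Schwarz inequality to the sum in (13) yields (8). ∎

*Proof of Lemma 3:* Again write $j=j_k$. For $t\ge j+1$, the increment $e_k(t+1)-e_k(t)$ involves only the moves $x_k(j-\ell+1),\dots,x_k(j)$, and it vanishes for $t>j+\ell$. These moves are zero in $x_{k-\ell}$, so their Euclidean norm is at most $\lambda^{-1/2}\sum_{i<\ell}q_{k-i}$. By (1) and Assumption 1,

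$$|e_k(t)-e_k(t')|\le\frac{\ell b}{\sqrt\lambda}\sum_{i=0}^{\ell-1}q_{k-i}\qquad\text{for all }t,t'\ge k+N_u.\tag{14}$$

The same argument gives (14) for $\tilde e_k$, with $\tilde q$ in place of $q$.

Next, add the inequalities $V_{k+N}(x_k)\le V_{k+N}(\tilde x_k)$ and $V_{k+N_u}(\tilde x_k)\le V_{k+N_u}(x_k)$. This gives

$$\sum_{t=k+N_u+1}^{k+N}e_k(t)^2\le\sum_{t=k+N_u+1}^{k+N}\tilde e_k(t)^2.$$

The range is nonempty, since $N-N_u=m+L-2\ge1$. Hence $|e_k(t)|\le|\tilde e_k(t)|$ for some $t$ in it. Use (14) to compare $z_k$ with $e_k(t)$, and $\tilde z_k$ with $\tilde e_k(t)$. This proves (9). ∎

*Proof of Theorem 1:* Condition (10) says that $m\delta\ge5B$. Since $\kappa\ge1/L$, it implies $m\ge\ell$, so the lemmas apply.

The closed loop is linear, so we may take $\|\boldsymbol X(0)\|=1$. Below, $C$ denotes constants that depend only on $L,b,\delta,\lambda,N,N_u$. We have $F_0\le V_N(0)\le C$ and $z_k^2\le F_k$. By (7), $F_k\le2F_{k-1}$. Hence $|z_k|\le C$ for $k<\ell$.

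For $K\ge\ell$, define nonnegative numbers $Z,Q,\tilde Q,R$ by

$$Z^2=\sum_{k=0}^Kz_k^2,\qquad Q^2=\sum_{k=1}^Kq_k^2,\qquad\tilde Q^2=\sum_{k=1}^K\tilde q_k^2,\qquad R^2=Q^2+\tilde Q^2,$$

and put $\tau=\sqrt\lambda/B$. We shall bound $R$ and $Z$ independently of $K$.

The first part of Lemma 2 gives

$$\sum_{k=\ell}^Kp_k^2\Big(\sum_{i=0}^{\ell-1}q_{k-i}\Big)^2\le\ell\sum_{n=1}^Kq_n^2\sum_{k=n}^{n+\ell-1}p_k^2\le B^2Q^2.$$

Taking the Euclidean norm of (8) over $\ell\le k\le K$ therefore gives $5BZ\le\sqrt\lambda\,Q+BZ+BQ+C$. That is,

$$Z\le\frac{1+\tau}4Q+C.\tag{15}$$

Now subtract the two relations in (7) and sum over $1\le k\le K$. Since $F_K-\tilde F_K\ge0$ and $F_0-\tilde F_0\le C$, we obtain

$$R^2\le C+\sum_{k=\ell}^K(z_k^2-\tilde z_k^2).\tag{16}$$

*Case $\tau\le5/2$.* The sum in (16) is at most $Z^2$. By (15),

$$R^2\le\Big(\frac78\Big)^2R^2+CR+C.$$

*Case $\tau>5/2$.* We have $z_k^2-\tilde z_k^2\le2|z_k|(|z_k|-|\tilde z_k|)$. By Lemma 3 and the Cauchy-Schwarz inequality, the sum in (16) is at most $2Z(Q+\tilde Q)/\tau$. Moreover,

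$$\frac{1+\tau}{4\tau}\le\frac7{20},\qquad2Q(Q+\tilde Q)\le\frac52Q^2+2\tilde Q^2\le\frac52R^2.$$

Thus (15) gives

$$R^2\le\frac78R^2+CR+C.$$

In both cases $R\le C$, and then $Z\le C$ by (15). The cost $F_K$ includes the cost already incurred, so (7) gives

$$\sum_{t=1}^Ke(t)^2+\lambda\sum_{j=0}^{K-1}\Delta u(j)^2\le F_K\le F_0+Z^2\le C.$$

Let $K\to\infty$. Admissibility is invariant under time shifts, so there is a single constant $C>1$ such that

$$H_k:=\sum_{i\ge k}\|\boldsymbol X(i)\|^2\le C\|\boldsymbol X(k)\|^2\qquad\text{for all }k.$$

We finish with the standard argument of Datko type [19]. We have $H_{k+1}=H_k-\|\boldsymbol X(k)\|^2\le(1-1/C)H_k$. Hence

$$\|\boldsymbol X(k)\|^2\le C(1-1/C)^{k-k_0}\|\boldsymbol X(k_0)\|^2.$$

In particular the moves are absolutely summable, and $u(k)$ converges. ∎

*Proof of Corollary 1:* Choose $n_0$ such that every nominal transition matrix over $n_0$ steps has norm at most $1/4$. Since $\lambda>0$, the one-step closed-loop matrix is a continuous function of the current PG, the forecasts and the factors $\rho_i$. It is uniformly continuous on bounded sets. For small $\varepsilon$, every perturbed transition matrix over $n_0$ steps therefore has norm at most $1/2$. ∎

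## APPENDIX B: PROOF OF THEOREM 2

If $N<L$, take $\boldsymbol\phi_L=[0,\dots,0,\delta]^T$. Then $\tilde{\boldsymbol\Psi}=0$, and an initial offset is never corrected. If $N\ge L$ and $L<10^4$, then $N\le L^{3/2}\kappa/10$ and Example 2 applies. It remains to treat $N\ge L\ge10^4$.

We first prescribe the predicted errors and then recover a PG that produces them. The prediction alternates between two profiles of equal norm. Each step moves cost between the flat tail and a bump in the first $L$ samples, which makes the move optimal although it does nothing to remove the offset.

*Step 1: The profiles.* Inner products and norms of profiles are taken over $1\le n\le N$. Put $h=L-2$ and $\alpha=4/(h\kappa)$. For $n\ge1$ define

$$\xi(n)=\min\Big\{1,\max\Big\{0,\frac{n-2}h\Big\}\Big\},\qquad w(n)=\sin^2(\pi\xi(n)),$$

$$P=\frac{1+\xi}2+\frac{\sqrt h}{10}w,\qquad S=\alpha(1-\beta w),\qquad\beta=\frac{\langle P,1\rangle}{\langle P,w\rangle}.$$

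Then $\langle P,S\rangle=0$, so the profiles $R_k=P+(-1)^kS$ all have the same norm. For $n=1,2$ we have $P=1/2$ and $S=\alpha$. For $n\ge L$ we have $P=1$ and $S=\alpha$.

The bump satisfies $\langle w,1\rangle=h/2$ and $\|w\|^2=3h/8$. Its first differences are at most $\pi/h$ in magnitude, and its second differences are at most $2\pi^2/h^2$. It follows that

$$0<\beta\le\frac{80N}{3h^{3/2}}+\frac43.$$

Using $N\le1.001\,h^2\kappa/1000$, $\sqrt h\ge99$ and $\kappa\ge3$, we obtain

$$\alpha<0.001,\qquad\alpha\sqrt N\le0.075,\qquad\alpha\beta\le0.13/\sqrt h.\tag{17}$$

*Step 2: The PG.* For a parameter $\sigma\ge1$, put $G_k(0)=0$ and

$$G_k(n)=\sigma^{-1}R_{k-1}(n+1)-R_k(n)\quad(n\ge1),\qquad c_k=\langle R_k,G_k\rangle.$$

Let $\lambda=h^2b^2/160=0.4\,\delta^2/(2\alpha)^2$. Provided that $c_k>0$, define

$$\nu_k=(-1)^{k+1}\sqrt{c_k/\lambda},\qquad\phi_i(k+i-1)=\frac{G_k(i)-G_k(i-1)}{\nu_k},\quad1\le i\le L.\tag{18}$$

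This PG has period two. Since $G_k(n)$ is constant for $n\ge L$, equation (2) gives $s_k(k+n)=G_k(n)/\nu_k$ for all $n\ge1$.

*Step 3: Admissibility.* First let $\sigma=1$. For $n\ge1$,

$$G_k(n)=P(n+1)-P(n)+(-1)^{k+1}\big(S(n+1)+S(n)\big).$$

The difference of $P$ is nonzero for at most $h$ values of $n$. By (17),

$$\|G_k\|\le\frac1{2\sqrt h}+\frac\pi{10}+2\alpha\sqrt N+2\alpha\beta\|w\|\le0.631,$$

so $\|G_k\|^2<0.4$. Expand $\|R_k+G_k\|^2$ and use $\|R_k\|=\|R_{k-1}\|$. This gives

$$2c_k=R_{k-1}(N+1)^2-R_{k-1}(1)^2-\|G_k\|^2=\frac34+(-1)^{k-1}\alpha-\|G_k\|^2.$$

Hence $0.16<c_k<0.4$, and

$$0.63\,\frac{2\alpha}\delta<|\nu_k|<\frac{2\alpha}\delta.\tag{19}$$

Since $G_k(1)=G_k(L)=(-1)^{k+1}2\alpha$, we get $\phi_1(k)=a_k=2\alpha/|\nu_k|>\delta$.

To bound the PG, note that $|G_k(i)-G_k(i-1)|\le\gamma_i$ for every $k$, where $\gamma_1=2\alpha$ and

$$\gamma_i=|P(i+1)-2P(i)+P(i-1)|+\alpha\beta\,|w(i+1)-w(i-1)|,\qquad2\le i\le L.$$

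The second difference of $\xi/2$ has only two nonzero values, each of magnitude $1/(2h)$. Therefore

$$\Big(\sum_{i=2}^L\gamma_i^2\Big)^{1/2}\le\frac1{\sqrt2\,h}+\sqrt{h+1}\Big(\frac{\sqrt h}{10}\cdot\frac{2\pi^2}{h^2}+\frac{0.13}{\sqrt h}\cdot\frac{2\pi}h\Big)<\frac{3.6}h=0.45\,\kappa\cdot2\alpha.$$

As $\kappa\ge3$, the vector $[\gamma_1,\dots,\gamma_L]^T$ has norm less than $0.57\,\kappa\cdot2\alpha$. By (18) and (19), $\|\boldsymbol\phi_L(k)\|<(0.57/0.63)\,\kappa\delta<b$.

The conditions $c_k>0$, $\phi_1(k)>0$, $a_k>\delta$ and $\|\boldsymbol\phi_L(k)\|<b$ are strict, and they involve only two parities of $k$. By continuity they hold for some $\sigma>1$, which we now fix.

*Step 4: A diverging trajectory.* For all integers $k$ and $t$, put

$$\Delta u(k)=\sigma^k\nu_k,\qquad e(t)=-\sum_{j<t}\Delta u(j)s_j(t).$$

The series converges because $\sigma>1$, and by (2) these signals satisfy (1). For $t>j$,

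$$\Delta u(j)s_j(t)=\sigma^{j-1}R_{j-1}(t-j+1)-\sigma^jR_j(t-j).$$

The sum over $j\le k$ telescopes. Thus, if the input is held constant after the move $\Delta u(k)$, the error at time $k+n$ is $\sigma^kR_k(n)$. Moreover,

$$\sum_{n=1}^Ns_k(k+n)\,\sigma^kR_k(n)=\frac{\sigma^kc_k}{\nu_k}=\lambda\Delta u(k).$$

This is the optimality condition for the strictly convex index (4) with $N_u=1$. The signals are therefore a trajectory of (1), (5), and along it

$$e(k+1)=\sigma^k\Big(\frac12+(-1)^k\alpha\Big)\to\infty.\qquad∎$$

## APPENDIX C: PROOF OF THEOREM 3

We combine Theorem 1 with the standard estimate for the projection algorithm [17] and a logarithmic Lyapunov function of the kind used in [20]. Assume $\varepsilon_0\le\min\{1,\delta/(2\sqrt L)\}$. The constants below depend only on $L,b,\delta,\lambda,N,N_u,\eta,\mu$.

For $\boldsymbol\vartheta\in\Omega$, let $\boldsymbol A(\boldsymbol\vartheta)$ be the closed-loop matrix of (1), (5) with the constant PG $\boldsymbol\vartheta$. It is continuous on $\Omega$. By Theorem 1 there is an $n_0$ such that $\|\boldsymbol A(\boldsymbol\vartheta)^{n_0}\|\le1/4$ throughout $\Omega$. The adaptive loop satisfies

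$$\boldsymbol X(t+1)=\boldsymbol A(\hat{\boldsymbol\phi}_L(t))\boldsymbol X(t)-r(t)[1,0,\dots,0]^T.\tag{20}$$

By (11), for $t\ge1$,

$$r(t)=(\boldsymbol\theta-\hat{\boldsymbol\phi}_L(t))^T\Delta\boldsymbol U_L(t)+v(t),\qquad|v(t)|\le\varepsilon_0\|\Delta\boldsymbol U_L(t)\|.\tag{21}$$

Hence $|r(t)|\le(2b+1)\|\Delta\boldsymbol U_L(t)\|\le C\|\boldsymbol X(t)\|$, and $\|\boldsymbol X(t+1)\|\le C\|\boldsymbol X(t)\|$.

Consider a block of times $k\le t<k+n_0$ with $k\ge1$, and put

$$\chi=\|\boldsymbol X(k)\|,\qquad\omega=\frac{\chi^2}{1+\chi^2},\qquad D=\sum_{t=k}^{k+n_0-1}\frac{r(t)^2}{\mu+\|\Delta\boldsymbol U_L(t)\|^2}.$$

Throughout the block, $\|\boldsymbol X(t+1)\|$ and $\|\Delta\boldsymbol U_L(t)\|$ are at most $C\chi$. Let $M(t)=\|\hat{\boldsymbol\phi}_L(t)-\boldsymbol\theta\|^2$. Since $\Pi_\Omega$ is nonexpansive, (6) and (21) give

$$M(t+1)-M(t)\le\frac{-\eta(2-\eta)r(t)^2+2\eta\,r(t)v(t)}{\mu+\|\Delta\boldsymbol U_L(t)\|^2}.$$

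Summing over the block,

$$M(k+n_0)-M(k)\le-\eta(2-\eta)D+C\varepsilon_0\omega.\tag{22}$$

Let $\gamma>0$, and suppose first that $D\le\gamma^2\omega$. Throughout the block we then have $|r(t)|\le C\gamma\chi$ and $\|\hat{\boldsymbol\phi}_L(t+1)-\hat{\boldsymbol\phi}_L(t)\|\le2\gamma$. By (20) and the uniform continuity of $\boldsymbol A$, we can fix $\gamma$, independently of $\varepsilon_0$, so small that these bounds imply $\|\boldsymbol X(k+n_0)\|\le\chi/2$. In this case $\log(1+\|\boldsymbol X\|^2)$ decreases over the block by at least $3\omega/4$.

If instead $D>\gamma^2\omega$, the same quantity increases by at most $C\omega$, and $\omega<D/\gamma^2$. There is thus a constant $C_1$ such that, in both cases,

$$\log\frac{1+\|\boldsymbol X(k+n_0)\|^2}{1+\|\boldsymbol X(k)\|^2}\le-\frac34\omega+C_1D.\tag{23}$$

By (22) and (23), for sufficiently small $\varepsilon_0$ the nonnegative function

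$$\log\big(1+\|\boldsymbol X(k)\|^2\big)+\frac{C_1}{\eta(2-\eta)}M(k)$$

decreases by at least $\omega/2$ over each block. The values of $\omega$ on consecutive blocks are therefore summable, and $\boldsymbol X(k)\to0$.

Finally, consider the static map $g(u)=u\sum_i\theta_i+f([u,\dots,u]^T)$. It is continuous, and its difference quotients are at least $\delta-\varepsilon_0\sqrt L\ge\delta/2$. Hence it is a homeomorphism of $\mathbb R$. Since $\Delta u(k)\to0$, equation (11) gives $y(k+1)-g(u(k))\to0$. Thus $u(k)\to g^{-1}(y^*)$. ∎
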